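# Exponential Separation of a Trust-Region SQP-Filter Algorithm from Methods with Limited Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the filter in the trust-region SQP algorithm of Fletcher, Gould, Leyffer, Toint, and Wächter [*SIAM J. Optim.*, 13 (2002), pp. 635–659] can always be replaced, at moderate cost, by a penalty function or another device that stores only a few numbers. It cannot. For each $d\ge1$ we construct a $C^3$ problem with four variables, one everywhere regular equality constraint, and a single, degenerate, critical point. On this problem the filter algorithm, run with exact Hessians, exact subproblem solutions, standard radius updates, and any constants in a prescribed range, reaches accuracy $2^{-L}$ in $O(L^d\log^2L)$ iterations. In contrast, $2^{\Omega(L)}$ evaluations are needed by every method, from a prescribed countable family such as all computer programs, that sees the problem only through evaluations and keeps at most $L^d$ bits between them. For $d>1$ this covers the usual penalty and funnel methods in $O(L)$-bit arithmetic. We also prove that, for problem functions given by polynomial-time programs, predicting which minimizer the filter algorithm returns is EXPTIME-hard.

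**Key words.** sequential quadratic programming, filter methods, penalty functions, evaluation complexity, memory lower bounds

**AMS subject classifications.** 90C30, 90C55, 90C60, 68Q17

## 1. Introduction

We compare two classes of algorithms for the problem

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0, \tag{1.1}$$

where $f$ and $c$ are smooth, possibly nonconvex, real valued functions on $\mathbb R^n$. A single constraint will be enough for our purpose.

Fletcher and Leyffer [12] proposed judging the steps of sequential quadratic programming (SQP) by a *filter*, a list of past values of the objective and the constraint violation, instead of by a penalty function. Global convergence was proved by Fletcher, Leyffer, and Toint [13] and, for approximately solved subproblems, by Fletcher, Gould, Leyffer, Toint, and Wächter [11]. Fast local convergence of related methods was obtained in [19, 21].

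These theorems give filter methods properties that penalty methods also have. They leave open whether the list itself is of any use. Gomes [14] and Curtis and Nocedal [5] obtain some of its tolerance by managing penalty parameters more freely, and funnel methods [15, 16] replace it by one number. Existing complexity bounds do not call for a list either: under regularity assumptions, merit function methods reach accuracy $\epsilon$ in $O(\epsilon^{-2})$ or $O(\epsilon^{-3/2})$ iterations [6, 7].

We show that the list can save an exponential amount of work. On one fixed problem, the algorithm of [11] needs a number of iterations that is polynomial in $\log(1/\epsilon)$, while methods with limited storage need $\epsilon^{-a}$ evaluations for some $a>0$ (Theorem 3.7). The competing methods may use any steps, any merit functions, randomization, and derivatives of every order. They may also restart, or try to recompute what they have forgotten. The problem is artificial, so the theorem concerns what a filter can do and makes no claim about typical performance.

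The main new ingredient is that the algorithm of [11] can be made to use its filter as a random-access memory (Lemma 3.2). We combine this with three known techniques:

- prescribing iterates by interpolation, as in Cartis, Gould, and Toint [3];
- hiding a critical point at the end of a long valley, as in Vavasis [20] and later work [1, 2];
- forcing a computation to use memory by labeling a graph with a random function, as in Dwork, Naor, and Wee [8] and Dziembowski, Kazana, and Wichs [9].

Polynomial trade-offs between storage and evaluations are known in high-dimensional convex optimization [17]. Prediction problems for the simplex method and for online gradient descent are known to be PSPACE-hard [10, 4]. For the filter algorithm we obtain EXPTIME-hardness (Theorem 3.8). We know of no earlier result of either kind for filter methods.

## 2. Two classes of algorithms

Norms are Euclidean and logarithms are binary. A point $x$ is *$\epsilon$-critical* if $|c(x)|\le\epsilon$ and $\|\nabla f(x)+y\nabla c(x)\|\le\epsilon$ for some $y$. It is *critical* if this holds with $\epsilon=0$.

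### 2.1. The SQP-filter algorithm

Write $\theta(x)=|c(x)|$, $\theta_k=\theta(x_k)$, and $f_k=f(x_k)$. Let $H_k=\nabla^2f(x_k)+y_k\nabla^2c(x_k)$, where the multiplier estimate $y_k$ is arbitrary. The subproblem at $x_k$ is

$$\begin{array}{ll}\text{minimize}& m_k(s)=f_k+\langle\nabla f(x_k),s\rangle+\frac12\langle s,H_ks\rangle\\ \text{subject to}& c(x_k)+\langle\nabla c(x_k),s\rangle=0,\quad \|s\|\le\Delta_k.\end{array} \tag{2.1}$$

It is *compatible* if the shortest solution $n_k$ of the linearized constraint satisfies

$$\|n_k\|\le\kappa_\Delta\Delta_k\min[1,\kappa_\mu\Delta_k^\mu]. \tag{2.2}$$

The filter $\mathcal F$ is a set of pairs $(\theta_l,f_l)$. A point $x$ *passes* such a pair if

$$\theta(x)\le(1-\gamma_\theta)\theta_l\quad\text{or}\quad f(x)\le f_l-\gamma_\theta\theta_l. \tag{2.3}$$

Adding $(\theta_k,f_k)$ to $\mathcal F$ deletes the other pairs with $\theta_l\ge\theta_k$ and $f_l-\gamma_\theta\theta_l\ge f_k-\gamma_\theta\theta_k$. For a step $s_k$, put $\mathrm{pred}_k=m_k(0)-m_k(s_k)$ and $\rho_k=(f_k-f(x_k+s_k))/\mathrm{pred}_k$. The switching condition is

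$$\mathrm{pred}_k\ge\kappa_\theta\theta_k^\psi. \tag{2.4}$$

**Algorithm 2.1.** Start from $x_0$, $\Delta_0>0$, and $\mathcal F=\emptyset$. Iteration $k$ is as follows.

1. Stop if $x_k$ is critical.
2. If (2.2) fails, add $(\theta_k,f_k)$ to $\mathcal F$, obtain $x_{k+1}$ and $\Delta_{k+1}$ from a restoration procedure, and end the iteration.
3. Let $s_k$ solve (2.1).
4. *Reject* the step if $x_k+s_k$ fails to pass some pair of $\mathcal F\cup\{(\theta_k,f_k)\}$, or if (2.4) holds and $\rho_k<\eta_1$. In that case $x_{k+1}=x_k$ and $\Delta_{k+1}\in[\gamma_0\Delta_k,\gamma_1\Delta_k]$.
5. Otherwise *accept* it: set $x_{k+1}=x_k+s_k$ and choose $\Delta_{k+1}\in(0,\gamma_2\Delta_k]$. If (2.4) fails, add $(\theta_k,f_k)$ to $\mathcal F$ and require $\Delta_{k+1}\ge\Delta_k$. If (2.4) holds and $\rho_k\ge\eta_2$, require $\Delta_{k+1}\ge\max[\Delta_k,\gamma_3\|s_k\|]$.

This is Algorithm 2.1 of [11] with exact Hessians, exact steps, and a standard specialization of the radius update. All the subproblems that we meet will be convex, and restoration will never be called.

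The constants satisfy $0<\gamma_0<\gamma_1<1<\gamma_3\le\gamma_2$, $0<\eta_1\le\eta_2<1$, $\gamma_\theta,\kappa_\theta,\mu\in(0,1)$, $\kappa_\Delta\in(0,1]$, $\kappa_\mu>0$, and $\psi>1/(1+\mu)$. Our problems depend on them only through an integer $\Gamma\ge2$ such that

$$\min\left[\gamma_0,\,1-\gamma_1,\,\gamma_3-1,\,1/\gamma_2,\,1-\eta_2,\,1-\gamma_\theta,\,\kappa_\Delta,\,\kappa_\mu,\,\Delta_0,\,1/\Delta_0\right]\ge1/\Gamma. \tag{2.5}$$

The values suggested in [11], with $\gamma_3=2$ and $\Delta_0=1$, satisfy this for $\Gamma=10$. We assume (2.5) throughout.

### 2.2. Methods with limited storage

A *method with storage $S(L)$* receives an integer $L$ and a random seed, and seeks a $2^{-L}$-critical point. Its memory is a string of $S(L)$ bits, initially zero. In round $k$ it chooses a point as a function of its memory. It is told the values at that point of $f$, $c$, and all their derivatives that exist, and it then updates its memory. The rules for choosing and updating are arbitrary measurable maps, which may depend on $k$, $L$, and the seed. The method *succeeds in $K$ evaluations* if one of its first $K$ points is $2^{-L}$-critical.

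In fixed dimension, the usual penalty, augmented Lagrangian, and funnel methods carry a bounded number of scalars from one evaluation to the next. This remains true with quasi-Newton matrices, second-order corrections, and nonmonotone or watchdog strategies of bounded depth. It is also true of a filter method whose filter has bounded size. In $O(L)$-bit arithmetic all these methods have storage $O(L)$. We count bits because one exact real number could encode a whole filter.

### 2.3. The filter as a memory

A *tape machine* of length $T$ has finitely many states, divided into layers $1,\dots,T$, and an initial state in layer 1. A state $q$ in layer $i$ has a bit $b(q)$, an address $A(q)\in\{1,\dots,i\}$, and two successors $q^+$ and $q^-$. The successors are states of layer $i+1$ if $i<T$. If $i=T$, they are points of $\mathbb R^3$, called *outputs*. The run $q_1,q_2,\dots$ moves from $q_i$ to $q_i^+$ if $b(q_{A(q_i)})=1$, and to $q_i^-$ otherwise. Thus each step writes one bit and reads any one bit written so far.

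A *comparison machine* has, in place of $b(q)$, numbers $W(q)\in[1,2]$ and $P(q)\in[0,2]$, with $W$ strictly increasing from each layer to the next. It moves to $q_i^+$ if and only if

$$P(q_i)\le(1-\gamma_\theta)W(q_{A(q_i)}). \tag{2.6}$$

This is the operation that the filter will perform. The objective value of a trial point will select an address, and its constraint violation will be compared with the one stored there.

**Lemma 2.1.** *Consider a tape machine with $M'$ states and sufficiently large length $T'$. There is a comparison machine, of length in $[T',2T']$ and with at most $4T'^3M'$ states, that reaches the same output for every $\gamma_\theta$ allowed by (2.5). The bits $b(q)$ affect only the numbers $W$, each of which depends on at most one bit.*

*Proof.* Let $m=\lceil3\log T'\rceil$, $T=T'+m$, and $\omega=1-\gamma_\theta$. Represent a bit $b$ in layer $i$ by $W=1+(2i+b)/(2T+2)$.

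The first $m$ layers write zeros and locate $\omega$ by bisection of $[0,1]$. They use address 1, and $P$ is the midpoint of the current interval times the known value of $W$ in layer 1. This yields a dyadic number $\hat\omega$ with $0\le\omega-\hat\omega\le2^{-m}$.

The remaining states are pairs formed by $\hat\omega$ and a state of the tape machine, with layers and addresses shifted by $m$. To read layer $j$, take

$$P=\hat\omega\left(1+\frac{2j+1/2}{2T+2}\right).$$

If the stored bit is 1, then (2.6) holds. If it is 0, then $P-\omega W\ge\omega/(4T+4)-2^{1-m}>0$. There are at most $2^m(M'+1)\le4T'^3M'$ states. □

## 3. Separation of the two classes

Fix $d\ge1$. Implied constants, and the meaning of "sufficiently large," may depend on $d$ and $\Gamma$. Let $\beta$ be the nondecreasing $C^\infty$ function equal to 0 for $s\le0$, to 1 for $s\ge1$, and to $e^{-1/s}/(e^{-1/s}+e^{-1/(1-s)})$ in between. All cutoff functions below are built from $\beta$.

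We write $x=(z,w)\in\mathbb R^4$ with $z=(t,u,v)$. Our problems have the form

$$c(x)=w-p(z),\qquad f(x)=\Phi(z)-\vartheta(c(x)), \tag{3.1}$$

where $\|\nabla p\|\le1$ and $\vartheta(s)=s\beta(2-|s|)$. The function $\vartheta$ is smooth and bounded, and equals $s$ on $[-1,1]$. Since

$$\nabla f+y\nabla c=(\nabla\Phi,0)+(y-\vartheta'(c))(-\nabla p,1),$$

a feasible point is critical exactly when $\nabla\Phi(z)=0$, and

$$x\text{ is }\epsilon\text{-critical}\quad\Longrightarrow\quad\|\nabla\Phi(z)\|\le2\epsilon. \tag{3.2}$$

Our first task is to turn a comparison machine into a pair of functions $(E,\hat p)$ on $\mathbb R^3$, which we call a *block*. The data are as follows.

**AS1.** The machine has sufficiently large length $T$ and at most $M$ states. Its outputs lie within distance 2 of $(3,0,0)$.

**AS2.** A $C^\infty$ function $F\ge0$ on $\mathbb R^3$ is given, with $\partial_tF\ge1$ for $t\ge5$. The numbers $F(0)$, $\|\nabla F(0)\|$, $\sup\|\nabla^2F\|$, and $\sup\|\nabla^3F\|$ are at most $M$.

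**AS3.** A number $\tau\in(0,M^{-6}]$ is given.

Put $r=1/T$ and $h=M^{-2}$. In the plane $t=7$, consider the lines $u=2+10hi$ for $0\le i\le3M$. A *ladder* on such a line consists of the points, called *rungs*, with ordinates

$$v_i=(-1)^i\,\frac r4\left(1+\frac1\Gamma\right)^i,\qquad 0\le i\le J,$$

where $J=O(\log T)$ is the first index with $|v_J|\ge20$. The line $u=2$ carries the *initial ladder*.

Each state $q$ receives three consecutive lines. The first carries an *anchor* at $v=0$, a *ramp* $r\le v\le1-10h$, and a *probe* at $v=1$. The other two carry ladders $\mathcal L_q^+$ and $\mathcal L_q^-$. Anchors, ramps, probes, and rungs are called *sites*. Distinct sites are at least $10h$ apart in the maximum norm.

For a state $q$ in layer $i$, we assign targets and levels as follows.

| Site | Target | Level |
|---|---|---|
| anchor | probe of $q$ | $T+1-i$ |
| probe | first rung of $\mathcal L_q^+$ | $T+\frac32-A(q)$ |
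| ramp | first rung of $\mathcal L_q^-$ | none |
| rung of $\mathcal L_q^\pm$ | next rung; for the last rung, the anchor of $q^\pm$ or the output $q^\pm$ | equally spaced from $T+\frac34-i$ down to $T+\frac14-i$ |

Outputs have level 0. The initial ladder is treated as a ladder of layer 0 that leads to the initial state.

To a site $Z$ with target $z_Z^+$ we attach the quadratic

$$Q_Z(z)=\ell_Z+\tfrac12\alpha_Z\|z-z_Z^+\|^2.$$

For an anchor, $\alpha_Z=\tau$ and $\ell_Z$ is its level minus $\tau/2$. For every other site, $\ell_Z$ is the level of the target. For a ramp, $\alpha_Z=8(T+1)$. For a probe or a rung, $\alpha_Z$ is chosen so that the value of $Q_Z$ at $Z$ is the level of $Z$. In all cases $Q_Z\ge0$ and $\tau\le\alpha_Z\le M^3$. For probes, $\alpha_Z\le8(T+1)$.

Let $\chi_Z(u,v)$ be a cutoff equal to 1 within distance $2h$ of $Z$ and to 0 beyond $3h$, in the maximum norm. Let $\zeta_Z(z)$ be the product of a similar cutoff in $(u,v)$, with radii $h$ and $2h$, and a cutoff in $|t-7|$ with radii $h^2$ and $2h^2$. With $\Lambda=6(T+1)$, define

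$$\begin{aligned}G(u,v)&=\Lambda+\sum_Z\chi_Z(u,v)\,\big(Q_Z(7,u,v)-\Lambda\big),\\ E_0&=\tau^2F+\beta(t-5)\,G+\beta(t-8)\,(\Lambda-G),\\ E&=E_0+\sum_Z\zeta_Z\,(Q_Z-E_0).\end{aligned}$$

Then $0\le G\le\Lambda$, $E\ge0$, and $E=Q_Z$ near each site $Z$.

Finally, let $\hat p=-W(q)$ near the anchor of $q$, and $\hat p=-W(q)-P(q)$ near the whole segment $r\le v\le1$ of the same line. We cut $\hat p$ off between distances $2h$ and $3h$ from these sets. In particular, it vanishes near every rung.

We first check that the block creates no critical points.

**Lemma 3.1.** *Suppose that AS1–AS3 hold. There is an absolute integer $C_0\ge1$ such that the following hold.*

(i) *The $C^3$ norm of $\hat p$, the $C^3$ norm of $E$ on the ball $\|z\|\le2M$, and the second and third derivatives of $E$ on $\mathbb R^3$ are bounded by $M^{C_0}$.*

(ii) *$E=\tau^2F$ for $t\le5$, and $\|\nabla E\|\ge\tau^2$ for $t\ge5$.*

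(iii) *$\langle\nabla E(z),z\rangle\ge\tau^2\langle\nabla F(z),z\rangle$ for $\|z\|\ge M$.*

*Proof.* The terms of each sum have disjoint supports, and all coefficients and inverse cutoff widths are bounded by fixed powers of $M$. This gives (i).

The first part of (ii) is immediate. For $t\ge5$, outside the supports of the $\zeta_Z$, we have $\partial_tE\ge\tau^2\partial_tF\ge\tau^2$. On the support of $\zeta_Z$,

$$E=Q_Z(7,u,v)+\zeta_Z\,[Q_Z(t,u,v)-Q_Z(7,u,v)]+(1-\zeta_Z)\tau^2F.$$

The bracket depends only on $t$ and is $O(\alpha_Zh^2)$. The gradient of the first term with respect to $(u,v)$ has norm at least $\alpha_Zr/4$. Those of the other two terms are $O(\alpha_Zh)$ and $O(\tau^2M/h)$, and hence $O(\alpha_ZM^{-2})$. Since $r\ge1/M$, we obtain $\|\nabla E\|\ge\alpha_Zr/8\ge\tau^2$.

If $\|z\|\ge M$, then either $t\notin[5,9]$ or $G=\Lambda$ near $(u,v)$. In both cases the gradient of $E-\tau^2F$ is $(\Lambda\beta'(t-5),0,0)$, which gives (iii). □

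The next lemma shows that Algorithm 2.1 executes the machine. Each anchor is written to the filter, and each probe reads from it. A ramp catches the shortened step when its probe is rejected, and a ladder then restores the trust-region radius.

**Lemma 3.2.** *Suppose that AS1–AS3 hold, and let $0<\sigma\le1$, $0<\delta\le1/M$, and $\tau\le(\delta\sigma/M)^3$. Consider a problem (3.1) and coordinates $\hat z=(z-o)/\sigma$, for some $o\in\mathbb R^3$. Suppose that*

- *$\Phi(z)=\delta E(\hat z)$ and $p(z)=\tau\hat p(\hat z)$ whenever $\|\hat z\|\le100$ and the first component of $\hat z$ is at least 5;*
- *$p=0$ and $0\le\Phi\le\tau$ at the point where $\hat z$ is the output reached by the machine;*
- *Algorithm 2.1 is at the first rung of the initial ladder, with $w=0$ and radius at least $\sigma r$, and every pair in its filter has $f_l-\theta_l\ge\delta M^2$.*

*Then the algorithm reaches that output, with $w=0$, after $O(T\log T)$ accepted steps, finitely many rejected steps, and no restoration. Meanwhile $\Delta_k\ge\sigma r$, $\|\hat z_k\|\le100$, and $|w_k|\le4\tau$, and every new pair in the filter has $f_l-\theta_l\ge\delta/2$.*

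*Proof.* We follow the run by induction. Suppose that $\hat z_k$ lies on a site $Z$, with $\theta_k\le4\tau$ and $\Delta_k\ge\sigma r$. Near $x_k$, the function $p$ is constant and $f=\delta Q_Z(\hat z)-c$. Thus $x_k$ is not critical. Moreover, $\|n_k\|=\theta_k\le(\sigma r/\Gamma)^2$, so (2.2) holds.

The unique solution of (2.1) sets $w$ equal to $p(z_k)$. It moves $\hat z$ straight toward the target of $Z$, reaching it if the radius allows and going as far as possible otherwise. If $\hat z'$ is the trial position, then

$$\mathrm{pred}_k=\delta[Q_Z(\hat z_k)-Q_Z(\hat z')]-c(x_k),\qquad c(x_k+s_k)=\tau[\hat p(\hat z_k)-\hat p(\hat z')]. \tag{3.3}$$

In particular, the trial point has $\theta\le4\tau$ and $|w|\le4\tau$. All the trial points below have $f<\delta M^2$, so they pass the pairs that were in the filter at the start.

*Full steps from sites other than anchors.* Suppose that the step reaches the target. Then $D=Q_Z(\hat z_k)-\ell_Z$ is at least $1/M$: it is at least $1/(2J)$ at a rung, $3/4$ at a probe, and $1/T$ on a ramp. Both the predicted and the actual decrease equal $\delta D+O(\tau)$. Since $\psi>1/2$,

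$$\kappa_\theta\theta_k^\psi\le2\sqrt\tau\le2(\delta/M)^{3/2}.$$

Hence (2.4) holds and $\rho_k\ge\eta_2$. The level of the target is at least $1/4$ below that of every anchor visited so far. The trial point therefore passes their pairs, and the pair of $x_k$, by the second inequality in (2.3). The step is accepted, the filter is unchanged, and

$$\Delta_{k+1}\ge\max[\Delta_k,(1+1/\Gamma)\|s_k\|]. \tag{3.4}$$

*Ladders.* The full step from the first rung has length at most $3\sigma r/4+4\tau\le\sigma r$, so it is taken. The later rungs are reached at feasible points. The distances between consecutive rungs grow by the factor $1+1/\Gamma$, so (3.4) shows that all these steps are full. The last rung is within distance $|v_J|+7\le|v_J|+|v_{J-1}|$ of its target, so the final step is also full. The algorithm thus arrives at the next anchor, or at the output, with $w=0$ and radius at least $20\sigma$.

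*Anchors.* Suppose that the algorithm has visited the anchors of the states $q_1,\dots,q_i$ of the machine's run, and is at the last of them. Write $W_l=W(q_l)$, $P=P(q_i)$, and $A=A(q_i)$. By (3.3), the constraint value at anchor $l$ is $\tau W_l$, and its pair is

$$\big(\tau W_l,\ \delta(T+1-l)-\tau W_l\big). \tag{3.5}$$

At an anchor, $\mathrm{pred}_k\le\delta\tau/2-\tau<0$. Thus (2.4) fails, acceptance is decided by (2.3) alone, and the pair enters the filter when the anchor is left. Since $W_l$ increases with $l$, none of these pairs deletes another. The trial point is therefore tested against all the pairs (3.5) with $l\le i$.

The first trial point is the probe, whose pair is $(\tau P,\ \delta(T+\frac32-A)-\tau P)$. Its objective value lets it pass the pairs with $l<A$. For $l\ge A$ its objective value is too high, and it passes if and only if $P\le(1-\gamma_\theta)W_l$. Hence it is accepted exactly when (2.6) holds. In that case a full step to the first rung of $\mathcal L_{q_i}^+$ follows.

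Suppose instead that (2.6) fails. The subsequent trial points lie on the line from the anchor to the probe, at ordinates

$$v=\min\Big[1,\ \sigma^{-1}\sqrt{\Delta_k^2-\theta_k^2}\Big].$$

Those with $v\ge r$ all have violation $\tau P$. Two ranges of $v$ matter.

- If $v\ge1-10h$, then $E$ is at least a convex combination of $\Lambda$ and the quadratics of the ramp and the probe. The quadratic of the ramp is at least $T+1$ there, and that of the probe is within $O(Th)$ of the probe's level. Hence $E\ge T+\frac54-A$, and pair $A$ rejects the point.
- If $r\le v\le\bar v:=1/(6\sqrt{T+1})$, then $E\le T+\frac34-i+\frac19$. The point passes all pairs and is accepted.

A rejection thus requires $\Delta_k>\sigma\bar v$, and leaves a radius of at least $\sigma\bar v/\Gamma\ge2\sigma r$. The ordinate therefore never falls below $r$. Since $\gamma_1<1$, some point of the ramp is eventually accepted.

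If its ordinate is $v$, the new radius is at least $\sigma v$. The full step from that point has length at most $\sigma(v-r/4+20h)+4\tau\le\sigma v$. The algorithm thus moves to the first rung of $\mathcal L_{q_i}^-$.

In both cases the ladder leads to the correct successor of $q_i$, which completes the induction. Each layer costs $J+3$ accepted steps, and the bound on the new pairs follows from (3.5). □

We next choose $F$ so that its critical point is hard to find. Let $\lambda$ be a sufficiently large integer, and set

$$M=2^{7\lambda},\qquad K=\lfloor2^{\lambda/8}\rfloor,\qquad\nu_0=2^{-\lambda-3}.$$

Take $\xi_0=0$, numbers $\xi_1,\dots,\xi_K\in[0,1]$, and $\xi_{K+1}=2^{-\lambda}Y$ with $Y\in\{0,\dots,2^\lambda-1\}$. Let $t_i=1+i/(K+1)$. Define $\xi(t)=0$ for $t\le1$, $\xi(t)=\xi_{K+1}$ for $t\ge2$, and

$$\xi(t)=\xi_i+(\xi_{i+1}-\xi_i)\,\beta\big((K+1)(t-t_i)\big)\quad\text{on }[t_i,t_{i+1}].$$

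This is the center line of a valley. Its half-width and depth are

$$\nu(t)=4+(\nu_0-4)\beta(t),\qquad B(t)=1+6\int_{-\infty}^t\beta(s+1)\beta(5-s)\,ds.$$

Fix an even $C^\infty$ function $\phi$, nondecreasing on $[0,\infty)$, with $\phi(s)=s^2$ for $|s|\le7/8$ and $\phi(s)=1$ for $|s|\ge1$. With $V(u)=\int_0^us\beta(|s|-1)\,ds$, put

$$F(t,u,v)=\tfrac12(t-3)^2+B(t)\,\phi\!\left(\frac{u-\xi(t)}{\nu(t)}\right)+V(u)+\tfrac12v^2, \tag{3.6}$$

and let $z^*=(3,2^{-\lambda}Y,0)$.

**Lemma 3.3.** *The function (3.6) satisfies AS2. Moreover,*

(i) *$\langle\nabla F(z),z\rangle\ge\|z\|$ if $\|z\|\ge M$;*

(ii) *$F(z)\ge\frac12\|z-z^*\|^2$ and $\langle\nabla F(z),z-z^*\rangle\ge\|z-z^*\|^2$ if $\|z-z^*\|\le2/M$;*

(iii) *$\|\nabla F(z)\|\ge1/M$ if $\|z-z^*\|\ge1/M$.*

*Proof.* For $i\le3$, the derivatives of order $i$ of the second term of (3.6) are $O((K/\nu_0)^i)$. Also, $\partial_tF=t-3$ for $t\ge5$. This gives AS2. It also gives (i), because $\|\nabla F(z)-z\|=O(K/\nu_0)$.

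Write $s=(u-\xi(t))/\nu(t)$. On the set $\mathcal N$ where $|t-3|\le1/6$ and $|s|\le7/8$,

$$F=\tfrac12(t-3)^2+B(t)s^2+\tfrac12v^2,$$

$$\langle\nabla F,z-z^*\rangle=(t-3)^2+[2B(t)+6(t-3)]s^2+v^2.$$

The inequalities in (ii) therefore hold on $\mathcal N$, which contains the ball in (ii).

Suppose now that $\|\nabla F(z)\|<1/M$. The two terms of $\partial_uF=B\phi'(s)/\nu+V'(u)$ never have opposite signs, so each is less than $1/M$ in absolute value. In particular, $|u|\le2$. From

$$\partial_tF=t-3+B'\phi(s)-\frac{B\phi'(s)}{\nu}(\xi'+s\nu'),$$

we deduce that $t-3+B'\phi(s)=O(K/M)$.

If $|s|\ge7/8$, then $t>0$, because $|s|=|u|/4\le1/2$ when $t\le0$. But $\phi(s)\ge3/4$, $B'\ge0$, and $B'=6$ on $[0,4]$. Hence $t-3+B'\phi(s)\ge1$, a contradiction.

Thus $|s|<7/8$, and the bound on $B\phi'(s)/\nu$ gives $|s|\le2/M$. It follows that $t-3=O(K/M)$, so $z\in\mathcal N$. Then $\|z-z^*\|\le\|\nabla F(z)\|<1/M$, which proves (iii). □

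The number $Y$ will be the result of a computation that is short but needs memory. In the pebble game on a directed acyclic graph, a pebble may be placed on a node whose parents all carry pebbles, and any pebble may be removed. We use the following theorem of Paul, Tarjan, and Celoni [18].

> For every $\Pi\ge2$ there is such a graph with $O(\Pi\log\Pi)$ nodes and in-degree at most two, containing a node $g_*$ that cannot be pebbled from the empty position using fewer than $\Pi$ pebbles at a time.

Given an integer $S\ge1$, take this graph with $\Pi=\lceil2S/\lambda\rceil+2$. Let $R$ be a uniformly random function that maps a node and two $\lambda$-bit strings to a $\lambda$-bit string. The *label* of a node $g$ with parents $g'$ and $g''$ is

$$Y_g=R(g,Y_{g'},Y_{g''}), \tag{3.7}$$

where a missing parent has label zero. We take $Y=Y_{g_*}$, read as an integer. The next lemma is a version of the argument in [8, 9].

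**Lemma 3.4.** *Suppose that a deterministic procedure runs for $K$ rounds, from a fixed initial memory, and keeps $S$ bits between rounds. In each round it makes one guess at $Y$ and one query to $R$, both determined by its memory and the round number. The probability that some guess is right is at most $(2K+1)2^{-\lambda/2}$.*

*Proof.* Add a node whose only parent is $g_*$, and regard each guess as a query for that node. There are then $2K$ queries, with $S$ bits kept between them. Call a query *correct for $g$* if it is the argument of $R$ in (3.7). Such a query *uses* the parents of $g$. Let $\mathcal P_k$ be the set of nodes $g$ that, after query $k$, are used before any further correct query for $g$ is made.

If query $k$ is correct for $g$, then the parents of $g$ belong to $\mathcal P_{k-1}$, and $\mathcal P_k\subseteq\mathcal P_{k-1}\cup\{g\}$. If it is not correct for any node, then $\mathcal P_k\subseteq\mathcal P_{k-1}$. So when $\mathcal P_0=\emptyset$, these sets describe a legal pebbling with at most $1+\max_k|\mathcal P_k|$ pebbles. A right guess means that one of the sets contains $g_*$. It therefore implies that $\mathcal P_0\ne\emptyset$, or that $|\mathcal P_k|\ge\Pi-1$ for some $k\ge1$.

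Fix $k$, and suppose that $\mathcal P_k$ contains $j$ distinct nodes. Form a *hint* consisting of the memory after query $k$ and, for each of these nodes,

- the index and argument position of its first later use;
- the index of the first later correct query for it, if there is one.

Given the hint, a predictor can replay the procedure from query $k+1$. It reads each of the $j$ labels from the indicated use. It answers the indicated correct query for that node, and every repetition of it, with the label already read. It forwards all other queries to $R$. Afterwards it computes the labels of all other nodes, in topological order, by querying $R$.

The predictor then knows the values of $R$ at $j$ distinct arguments that it has never queried. For any fixed hint, the probability of this is at most $2^{-\lambda j}$. There are at most $2^S[4K(2K+1)]^j\le2^{S+\lambda j/2}$ hints, so

$$\Pr(|\mathcal P_k|\ge j)\le2^{S-\lambda j/2}.$$

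For $j=\Pi-1$ this is at most $2^{-\lambda/2}$. For $k=0$ the memory can be omitted from the hint, which gives $\Pr(\mathcal P_0\ne\emptyset)\le2^{-\lambda/2}$. A union bound completes the proof. □

A tape machine computes $Y$ directly. Its state consists of its layer and a register of $2\lambda$ bits. For each node in topological order, it spends $2\lambda$ steps reading the labels of the parents into the register, and $\lambda$ steps writing the value of $R$ at that node and register. It writes zeros while reading. Finally it reads the label of $g_*$, and selects an output according to the value read.

Its length $T'$ satisfies $\lambda\le T'=O(\lambda\Pi\log\Pi)$, and it has at most $T'2^{2\lambda}$ states. Apply Lemma 2.1 to it. If $T'\le2^\lambda$, the resulting comparison machine has at most $M$ states. The function $R$ enters this machine only through the numbers $W(q)$, each of which depends on at most one value of $R$.

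We now nest infinitely many blocks, each at the end of the valley of the previous one. Let $C_1=7C_0+161$, choose $\lambda_1$ sufficiently large, and set

$$\lambda_{j+1}=C_1\lambda_j,\qquad M_j=2^{7\lambda_j},\qquad S_j=\lceil(7C_1^2\lambda_j)^d\rceil,$$

$$\delta_j=M_j^{-C_0-20},\qquad\tau_j=(\delta_jM_j^{-3})^3,\qquad\sigma_1=1,\qquad\sigma_{j+1}=\frac{\sigma_j}{M_jM_{j+1}}.$$

Then $\sigma_j\ge M_j^{-2}$, and

$$\delta_j\tau_j^2M_j^{-3}=1/M_{j+1}. \tag{3.8}$$

For each $j$, independently, use the parameters $\lambda_j$ and $S_j$ to draw $R$ and independent uniform numbers $\xi_1,\dots,\xi_K\in[0,1]$. These determine a function $F_j$ as in (3.6), its minimizer $z_j^*$, and a comparison machine of nonrandom length $T_j=O(\lambda_j^d\log\lambda_j)$. When this machine reads the final value $y$, let its output be

$$(3,2^{-\lambda_j}y,0)+\frac{\sigma_{j+1}}{\sigma_j}\left(7,2,\frac1{4T_{j+1}}\right). \tag{3.9}$$

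Let $(E_j,\hat p_j)$ be the block built from this machine, $F_j$, $M_j$, and $\tau_j$. Define

$$o_1=0,\qquad o_{j+1}=o_j+\sigma_jz_j^*,\qquad e_j(z)=\delta_jE_j\big((z-o_j)/\sigma_j\big).$$

Let $\mathcal B_j$ be the closed ball of radius $2M_j\sigma_j$ about $o_j$. In the coordinates of block $j$, the ball $\mathcal B_{j+1}$ has center $z_j^*$ and radius $2/M_j$. Let $\pi_j$ be a radially nonincreasing cutoff, supported in $\mathcal B_j$ and equal to 1 on the concentric ball of half the radius. Put

$$\Phi_1=e_1,\qquad\Phi_{j+1}=(1-\pi_{j+1})\Phi_j+\pi_{j+1}e_{j+1},$$

$$\Phi=\lim_{j\to\infty}\Phi_j,\qquad p(z)=\sum_j\tau_j\hat p_j\big((z-o_j)/\sigma_j\big). \tag{3.10}$$

Together with (3.1), this defines a random problem. Let $z_\infty$ be the common point of the balls $\mathcal B_j$, and let $x_*=(z_\infty,0)$.

**Lemma 3.5.** *For every outcome of the random choices, $\Phi$ and $p$ are $C^3$, with uniformly bounded second and third derivatives, and $\|\nabla p\|\le1$. Moreover, $\Phi\ge0$, $\Phi(z_\infty)=p(z_\infty)=0$, $\nabla^2\Phi(z_\infty)=0$, and*

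$$\|\nabla\Phi(z)\|>2/M_{j+1}\quad\text{for }z\notin\mathcal B_{j+1}. \tag{3.11}$$

*Proof.* By Lemma 3.1(i), the $C^3$ norm of $e_j$ on $\mathcal B_j$ is at most $M_j^{-14}$. The same bound holds for the $j$th term of $p$. The $C^3$ norm of $\pi_{j+1}$ is $O(M_j^9)$, and $\Phi_{j+1}-\Phi_j=\pi_{j+1}(e_{j+1}-e_j)$. Both limits in (3.10) therefore exist in $C^3$, with the stated bounds. The claims at $z_\infty$ follow because $\Phi_j=e_j$ near that point, and no term of $p$ contains it in its support. Each $\Phi_j$ is nonnegative, so $\Phi\ge0$.

Consider the annulus in $\mathcal B_{i+1}$ on which $\pi_{i+1}$ falls from 1 to 0. There, Lemma 3.3(ii) and (3.8) give

$$e_i\ge\frac{\delta_i\tau_i^2}{2M_i^2}\ge\frac1{M_{i+1}}\ge e_{i+1}.$$

The derivative of the cutoff thus makes a nonnegative contribution to the radial derivative of $\Phi$ about $o_{i+1}$. The radial derivative of $e_i$ is at least $\delta_i\tau_i^2/M_i$, by Lemma 3.3(ii). That of $e_{i+1}$ is at least $\delta_{i+1}\tau_{i+1}^2$, by Lemmas 3.1(iii) and 3.3(i).

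A point $z\notin\mathcal B_{j+1}$ either lies in such an annulus with $i+1\le j$, or satisfies $z\notin\mathcal B_{i+1}$ and $\Phi=e_i$ nearby for some $i\le j$. In the second case, Lemmas 3.1(ii) and 3.3(iii) give $\|\nabla\Phi(z)\|\ge\delta_i\tau_i^2/M_i$. In both cases

$$\|\nabla\Phi(z)\|\ge\delta_j\tau_j^2/M_j>2/M_{j+1}.\qquad□$$

It remains to show that a method with limited storage cannot reach the end of a valley quickly.

**Lemma 3.6.** *Apply a method that keeps at most $S_j$ bits to the random problem. The probability that one of its first $\lfloor2^{\lambda_j/8}\rfloor$ points has $z\in\mathcal B_{j+1}$ is at most $2^{-\lambda_j/4}$.*

*Proof.* Fix the seed and the random choices of all other blocks. We work in the coordinates of block $j$, which are then fixed, and drop the index $j$ from its parameters. Say that the $k$th point is a *hit* if

$$t>t_k\quad\text{and}\quad|u-\xi(t)|\le\nu_0.$$

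For $k\le K$, every point of $\mathcal B_{j+1}$ is a hit.

Define a modified run in which the blocks after block $j$ are omitted. In addition, if the $k$th point has $t>t_k$, its evaluation is answered with $\phi$ replaced by 1 in (3.6). The true and modified runs choose the same points up to and including the first hit. It is therefore enough to bound the probability of a hit in the modified run.

In that run, the $k$th answer is determined by the point, by $\xi_1,\dots,\xi_k$, and by at most one value of $R$, whose argument is determined by the point. Indeed, $Y$ affects the valley only for $t>t_K$, and near any point $\hat p$ involves at most one state. In particular, the $k$th point is a function of $R$ and $\xi_1,\dots,\xi_{k-1}$.

For $t>t_k$, the number $\xi(t)$ is a convex combination of at most two of $\xi_k,\dots,\xi_{K+1}$, with weights determined by $t$. One of them has weight at least $1/2$. If its index is at most $K$, it is uniform and independent of the point and of the other term. The conditional probability of a hit is then at most $4\nu_0$.

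Otherwise $\xi_{K+1}=2^{-\lambda}Y$ has weight at least $1/2$. A hit then determines $2^{-\lambda}Y$ to within $2\nu_0<2^{-\lambda-1}$ from the point and $\xi_K$, and hence determines $Y$. For fixed $\xi_1,\dots,\xi_K$, the modified run, with this decoding as its guess in each round, is a procedure covered by Lemma 3.4.

The total probability is at most $4K\nu_0+(2K+1)2^{-\lambda/2}\le2^{-\lambda/4}$. □

We can now state the main result.

**Theorem 3.7.** *There is an absolute constant $a>0$ with the following property. Let $d\ge1$ and $\Gamma\ge2$, and let $\mathcal M$ be a countable family of methods, each with storage at most $L^d$ for large $L$. Then there are a problem (1.1) with $n=4$ and a feasible point $x_0$ such that the following hold.*

(i) *The functions $f$ and $c$ are $C^3$, with bounded second and third derivatives. Moreover, $f$ is bounded below and $1\le\|\nabla c\|\le2$ everywhere. The problem has exactly one critical point $x_*$, which is its global minimizer.*

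(ii) *No run of Algorithm 2.1 from $x_0$ with constants satisfying (2.5) calls the restoration procedure. In every such run, $x_k$ is $2^{-L}$-critical and $\|x_k-x_*\|\le2^{-L}$ whenever*

$$L\ge2\quad\text{and}\quad k\ge C\,L^d\log^2L,$$

*where $C$ depends only on $d$ and $\Gamma$.*

(iii) *For each method in $\mathcal M$, and all $L$ beyond a threshold that depends on the method, the probability of success in $2^{aL}$ evaluations is at most $2^{-aL}$.*

*Proof.* Take the random problem (3.1), (3.10), and let $x_0=(7,2,1/(4T_1),0)$. Part (i) holds for every outcome by Lemma 3.5.

For (ii), apply Lemma 3.2 to the blocks in turn. By (3.9), the output reached in block $j$ is the first rung of the initial ladder of block $j+1$. At that point $p=0$ and $\Phi\le1/M_{j+1}\le\tau_j$. On arrival the radius is at least $\sigma_j/T_j\ge\sigma_{j+1}/T_{j+1}$, and every pair in the filter has

$$f_l-\theta_l\ge\delta_j/2\ge\delta_{j+1}M_{j+1}^2.$$

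The hypotheses of the lemma therefore hold for every block.

Let $N_j$ and $U_j$ count the accepted and rejected steps up to the end of block $j$. Then

$$N_j=O\Big(\sum_{i\le j}T_i\log T_i\Big)=O(\lambda_j^d\log^2\lambda_j).$$

Since $\sigma_j/T_j\le\Delta_0\gamma_2^{N_j}\gamma_1^{U_j}$, we also have $U_j=O(N_j+\lambda_j)$. All later iterates have $z\in\mathcal B_{j+1}$ and $|w|\le4\tau_{j+1}$. They are within $5/M_j$ of $x_*$, and hence are $O(1/M_j)$-critical. The first $j$ for which both bounds are at most $2^{-L}$ has $\lambda_j=O(L)$. This proves (ii) for every outcome.

For (iii), put $a=1/(70C_1^2)$ and fix a method in $\mathcal M$. For large $L$, choose $j$ with $M_{j+1}\le2^L<M_{j+2}$. Then $L<7C_1^2\lambda_j$, so that

$$L^d\le S_j\quad\text{and}\quad aL<\lambda_j/10.$$

By (3.2) and (3.11), a $2^{-L}$-critical point has $z\in\mathcal B_{j+1}$. Lemma 3.6 thus bounds the probability of success in $2^{aL}$ evaluations, averaged over the problem, by $2^{-\lambda_j/4}\le2^{-2aL}$.

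By Markov's inequality, the problems on which the success probability exceeds $2^{-aL}$ have measure at most $2^{-aL}$. By the Borel–Cantelli lemma, almost every problem satisfies (iii) for this method. As $\mathcal M$ is countable, almost every problem satisfies it for all methods in $\mathcal M$. □

Some restriction such as countability is unavoidable, since for any given problem there is a method that starts at the solution. The family of all computer programs with the stated storage is countable.

The advantage of the filter algorithm does not come from exact arithmetic. Suppose that its radius is only ever multiplied by $\gamma_1$, 1, or $\gamma_2$. Up to accuracy $2^{-L}$, its iterate and radius on our problem are identified by $O(L)$ bits. These record the results of the earlier blocks, the current state, site, and tape bit, and a bounded number of exponents of $\gamma_1$ and $\gamma_2$. Each pair (3.5) is identified by one tape bit. The run is thus reproduced by a method with storage $O(L^d\log L)$. For this problem, the storage threshold in Theorem 3.7 is therefore sharp up to a factor $O(\log L)$.

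Theorem 3.7 treats $f$ and $c$ as black boxes. A single block also gives a separation when they are explicit.

**Theorem 3.8.** *Fix $\Gamma$ and a language $\mathcal A$ in EXPTIME. From any string $e$, one can compute in polynomial time a feasible starting point and a program for a problem (1.1), with $n=4$ and $C^\infty$ data, such that the following hold.*

(i) *The program evaluates $f$, $c$, and their first two derivatives in time polynomial in $|e|$, the length of the argument, and the number of digits requested.*

(ii) *Every run of Algorithm 2.1 with constants satisfying (2.5) stops at the minimizer $(3,1,0,0)$ if $e\in\mathcal A$, and at the minimizer $(3,0,0,0)$ otherwise.*

*Proof.* Consider the computation table of a one-tape Turing machine that decides $\mathcal A$ in exponential time. Its first row is determined by $e$. Each later entry has a bounded number of bits and is determined by three entries of the previous row.

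A tape machine can write this table entry by entry, with a state consisting of its layer and a bounded register. Let it output $(3,1,0)$ or $(3,0,0)$ according to the decision. We pad it to sufficiently large length and apply Lemma 2.1. The resulting machine has $\log M$ polynomial in $|e|$, and the data of each state are computable in polynomial time.

Build its block with

$$F=\tfrac12(t-3)^2+\frac{u^2(u-1)^2}{1+u^2}+\tfrac12v^2,\qquad\delta=M^{-C_0},\qquad\tau=(\delta/M)^3.$$

Take $\Phi=\delta E$ and $p=\tau\hat p$ in (3.1), and start at the first rung of the initial ladder with $w=0$. Both outputs give global minimizers, so Lemma 3.2 with $\sigma=1$ proves (ii). Any point is affected by the sites on at most one line, which is found by rounding $u$. That line has $O(\log T)$ sites, and so the defining formulas give (i). □

By the time hierarchy theorem, no polynomial-time algorithm predicts the result of Algorithm 2.1 on all these problems. Furthermore, unless PSPACE equals EXPTIME, no method working in polynomial space returns the same minimizer on all of them, however long it runs. This includes every penalty method whose steps and parameters are computed in polynomial space.

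## 4. Conclusion and perspectives

We have shown that the list kept by the trust-region SQP-filter algorithm of [11] can hold information that methods with limited storage cannot recover efficiently. On one smooth problem with a regular constraint and a unique critical point, the algorithm, with exact Hessians and steps, is exponentially faster than all such methods in a prescribed countable family. In finite precision, therefore, no penalty parameter update, funnel, or filter of bounded size can match the full filter on every problem.

The result has clear limits. It does not say that the filter is better on all problems, or in the worst case. The solution of our problem is degenerate. This is to be expected in an asymptotic separation, because Newton's method converges quadratically near a nondegenerate solution and needs little storage. The exponent $a$ is small, and we have made no attempt to improve it.

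Our proof uses exact Hessians and excludes second-order corrections from the filter algorithm. We have not treated quasi-Newton or line-search filter methods. It also remains open whether a comparable separation occurs for a structured class, such as quadratically constrained quadratic programs.
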